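# The Limits of Adaptive Tubal-Sampling in Tensor Matched Subspace Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor matched subspace detection uses a few tubes of length $n_3$ to decide whether a signal belongs to a known $r$-dimensional tensor subspace. Existing detectors fix these tubes in advance. In this paper, we determine how much can be gained by choosing them adaptively. We work with the discrete Fourier transform or any real orthogonal transform, assume that every tube has norm at most one, and estimate the residual energy per tube with root mean square error $\varepsilon$. First, we give an unbiased three-round estimator that reads $O(\sqrt r/\varepsilon^2)$ tubes, whatever the tube length and the coherence of the subspace. Secondly, we prove that no adaptive scheme has a smaller worst-case order when $\varepsilon$ is small and $\varepsilon^2n_3\ge 2r^2$. Thirdly, for small $\varepsilon$ and $\varepsilon^2n_3\ge r$, we show that the best non-adaptive scheme needs order $\sqrt r\,n_3^{1/3}\varepsilon^{-4/3}$ tubes, up to a factor $(\log n_3)^{1/3}$ that disappears when $r\ge\log^2n_3$. Both lower bounds hold for subspaces of coherence one. Finally, we derive the corresponding bounds for detecting a constant residual energy.

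## I. Introduction

Matched subspace detection asks whether a signal belongs to a given subspace [1]. Its version with missing data [2] is a basic step in adaptive matrix and tensor completion [3], [4]. Li, Liu and Sun [5] extended it to the transform-based tensor model [6]. Under their tubal-sampling, one observation returns a whole tube of $n_3$ entries, such as all the readings at one location.

For a subspace of dimension $r$ and coherence $\mu$, the sample size stated in [5] is of order $r\mu\log(rn_3)$ uniformly random tubes. However, the proof also needs the condition $\gamma<1$ of [5, Lemma 3], which costs a further factor $n_3$ under the discrete Fourier transform (DFT). The difficulty is that a tensor subspace consists of $n_3$ unrelated vector subspaces that must share the sampled rows, while $\mu$ only measures their average. The analysis in [4] avoids this by assuming that each of them is incoherent. Its adaptivity selects tensor columns, and the energy of a column is still estimated from uniform rows.

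For vectors, additive accuracy is known to be cheaper than the multiplicative accuracy of [2], [5]. Under moment conditions, $O(\sqrt d)$ samples estimate the residual energy outside a $d$-dimensional model [7], [8]; a tensor subspace has $d=rn_3$. A closely related task is to estimate a bounded quadratic form in $N$ signs, as in the Forrelation problem [9]. Its worst-case cost is $\Theta(\sqrt N)$ without adaptivity and $\Theta(\sqrt{N/\log N})$ with it [10]–[12].

In this paper, we show that adaptivity saves a polynomial factor under tubal-sampling, and that it removes the dependence on tube length and coherence altogether. The table gives the worst-case number of tubes for signals with tube norms at most one and additive error $\varepsilon$ in the residual energy per tube. The transform is the DFT or a real orthogonal one, $\varepsilon$ is below an absolute constant, and $\Gamma(n)=1+(\log n)/\sqrt r$.

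| Sampling | Sufficient order | Necessary order | Range of the lower bound |
|---|---|---|---|
| adaptive | $\sqrt r\,\varepsilon^{-2}$ | $\sqrt r\,\varepsilon^{-2}$ | $\varepsilon^2n_3\ge2r^2$ |
| non-adaptive | $\sqrt r\,n_3^{1/3}\varepsilon^{-4/3}+\varepsilon^{-2}$ | $\sqrt r\,(n_3/\Gamma(n_3))^{1/3}\varepsilon^{-4/3}$ | $\varepsilon^2n_3\ge r$ |

The lower bounds allow any estimator and any sampling design tailored to the subspace, and they hold with $\mu=1$. The adaptive one loses no logarithm, unlike the bound for Forrelation. It comes from hiding lines inside the blocks of a finite plane.

Several ingredients are borrowed. The last two rounds of our estimator adapt the sequential importance sampling of Bravyi et al. [13] and the ratio estimator of Van den Nest [14]. We must also remove an unknown normalization, and we do so with the size-biased sampling of Lahiri and Midzuno [15], [16]. The new point is that the variance stays bounded for an arbitrary transform-domain slice. The non-adaptive estimator is built from two-sample U-statistics. Its lower bound places a version of the Gaussian Forrelation distribution [9] on a family of random partitions.

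Section II sets up the problem. Section III gives the estimators and the two main theorems, Section IV treats detection, and Section V concludes. All lemmas are proved in the Appendix.

## II. Notations and Problem Statement

### A. Notations

We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, $^H$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. A signal is a tensor column $\mathcal T\in\mathbb R^{n_1\times1\times n_3}$, and $\mathcal T(i)\in\mathbb R^{n_3}$ is its tube in row $i$.

### B. Transform-based Tensor Model

Throughout, $F$ is the unitary DFT matrix or a real orthogonal matrix of order $n_3$. The $k$-th *slice* of $\mathcal T$ is the vector $t_k\in\mathbb C^{n_1}$ with $t_k(i)=(F\mathcal T(i))_k$. Thus $\sum_k|t_k(i)|^2=\|\mathcal T(i)\|^2$.

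An $r$-dimensional tensor subspace $\mathcal S$, $r\ge1$, is the span of $r$ orthonormal tensor columns [5], [6]. In the transform domain it has the form
$$\mathcal S=\{\mathcal T:\ P_kt_k=t_k\text{ for all }k\in[n_3]\},$$
where each $P_k$ is an orthogonal projection of rank $r$. For real $F$, any real projections may occur. For the DFT, the only constraint is that opposite frequencies carry conjugate projections. The coherence is
$$\mu(\mathcal S)=\frac{n_1}{rn_3}\max_i\sum_kP_k(i,i)\ge1,$$
which agrees with the definition in [5] for the DFT. The residual energy per tube is
$$R(\mathcal T)=\frac1{n_1}\sum_k\|t_k-P_kt_k\|^2 .$$
In the notation of [5], this is $\|\mathcal T-\mathcal P\bullet\mathcal T\|_F^2/n_1$.

### C. Problem Formulation

A *scheme* knows $\mathcal S$, may use randomness, and reads tubes of $\mathcal T$. It is *non-adaptive* if it chooses all rows before reading any tube. An *adaptive* scheme may use earlier answers. Only the number of tubes is counted.

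Energy concentrated in one unknown row cannot be found from few samples, so the tube norms must be restricted. We call $\mathcal T$ *bounded* if $\max_i\|\mathcal T(i)\|\le1$, and *spread* if $n_1^{-1}\sum_i\|\mathcal T(i)\|^4\le16$.

**Estimation.** Let $m_{\rm ad}(r,n_3,\varepsilon)$ be the least $m$ such that, for every $n_1$ and every $r$-dimensional $\mathcal S$, some adaptive scheme reads at most $m$ tubes and satisfies
$$\mathbb E\big(\widehat R-R(\mathcal T)\big)^2\le\varepsilon^2\quad\text{for every bounded }\mathcal T.$$
Define $m_{\rm na}(r,n_3,\varepsilon)$ in the same way for non-adaptive schemes.

**Detection.** For a spread signal, decide between
$$\mathcal H_0:\ \mathcal T\in\mathcal S,\qquad \mathcal H_1:\ R(\mathcal T)\ge\tfrac12, \tag{1}$$
with error probability at most $1/3$ on every signal satisfying either hypothesis.

## III. Energy Estimation and Main Theorems

We first construct the two estimators, and then show that little or no improvement on them is possible. Set $h=\lceil\sqrt{r+1}\,\rceil\ge2$.

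### A. Energy Estimation

**Adaptive estimator.** One trial has three rounds.

1. Read a uniformly random row $j_1$. Select slice $k$ with probability $|t_k(j_1)|^2$. With the remaining probability, stop and return $Z=0$.

2. Read rows $j_2,\dots,j_h$ drawn independently from $\pi(j)=(P_k(j,j)+1/n_1)/(r+1)$. Form
$$w=\sum_{a=1}^h\frac{|t_k(j_a)|^2}{\pi(j_a)},\qquad v=\frac1w\sum_{a=1}^h\frac{t_k(j_a)}{\pi(j_a)}\,P_ke_{j_a}.$$
Both sums include $j_1$, so $w>0$.

3. Read rows $l_1,\dots,l_h$ drawn independently with probabilities $|v(l)|^2/\|v\|^2$. Return
$$Z=1-\operatorname{Re}Y,\qquad Y=\frac{\|v\|^2}{h}\sum_{a=1}^h\frac{t_k(l_a)}{v(l_a)}.$$
If $v=0$, read nothing and put $Y=0$.

A trial reads at most $2h$ tubes. Although the signal is bounded, the selected slice may be very sparse, and its norm is never estimated.

**Non-adaptive estimator.** For a function $G$ on $B\times B$, its *two-sample estimate of size $p$* is
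$$\widehat G=\frac{|B|^2}{p^2}\sum_{a,a'=1}^pG(i_a,j_{a'}),$$
where all $2p$ indices are independent and uniform in $B$. We put $\widehat G=0$ if $B$ is empty.

Fix an integer $m_0\ge1$, and set $\tau=\sqrt{rn_3hm_0}/n_1$. In slice $k$, row $i$ has *level* $0$ if $P_k(i,i)\le\tau$, and level $s\ge1$ if $4^{s-1}\tau<P_k(i,i)\le4^s\tau$. Let $B_{k,s}$ be the set of rows of level at least $s$. Let $x_{k,s}$ equal $t_k$ on level $s$ and vanish elsewhere. Let $y_{k,s}$ equal $t_k$ on level $s$, equal $2t_k$ on higher levels, and vanish elsewhere. Define
$$G_{k,s}(i,j)=\overline{x_{k,s}(i)}\,P_k(i,j)\,y_{k,s}(j),\qquad i,j\in B_{k,s}.$$
The estimator is $\widehat R=E_0-\operatorname{Re}(E_1+E_2)$, with three independent parts.

- $E_0$ averages $\|\mathcal T(i)\|^2$ over $m_0$ independent uniform rows.
- $E_1=\widehat G_0/n_1$, where $G_0=\sum_kG_{k,0}$ and the estimate has size $m_0$.
- $E_2$ averages $\lceil m_0/h\rceil$ independent copies of $2^sn_3\widehat G_{k,s}/n_1$. Here $k$ is uniform, $s\ge1$ has probability $2^{-s}$, and the estimate has size $h$.

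This scheme reads at most $5m_0+2h$ tubes, all chosen independently of $\mathcal T$.

### B. Main Theorem with Adaptive Tubal-sampling

**Theorem 1.** *For all $r,n_3$ and $0<\varepsilon\le1$,*
$$m_{\rm ad}(r,n_3,\varepsilon)\le2\big\lceil\sqrt{r+1}\,\big\rceil\big\lceil3/\varepsilon^2\big\rceil,$$
*and an unbiased three-round scheme achieves this bound. If $\varepsilon\le c$ and $\varepsilon^2n_3\ge2r^2$, then*
$$m_{\rm ad}(r,n_3,\varepsilon)\ge c\,\sqrt r/\varepsilon^2,$$
*even when only subspaces with $\mu(\mathcal S)=1$ are considered.*

For the lower bounds we work directly with slices. An *$(r,n)$-instance* consists of:

- at most $n$ real orthogonal projections $P_k$ of rank at most $r$ on a common row set, with $\sum_kP_k(i,i)$ independent of $i$;
- two distributions $\mathbb D_0,\mathbb D_1$ on real slices $(t_k)$, such that a draw from $\mathbb D_b$ is spread and satisfies $\mathcal H_b$ with probability at least $0.98$.

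The instance is *$m_*$-hard* for a class of schemes if every scheme in the class that reads at most $m_*$ tubes guesses a uniformly random $b$ with error probability at least $2/5$.

The proof of Theorem 1 uses three lemmas.

**Lemma 1.** *For every bounded signal, one adaptive trial satisfies $\mathbb EZ=R(\mathcal T)$ and $\mathbb EZ^2\le3$.*

**Lemma 2.** *For every $r$, some $(r,2r^2)$-instance is $c\sqrt r$-hard for adaptive schemes.*

**Lemma 3.** *Fix the class of adaptive schemes or the class of non-adaptive schemes. Suppose that an $(r,n)$-instance is $m_*$-hard for it, and let $J\ge1$ be an integer with $Jn\le(n_3-1)/2$. Each of the following holds on some $r$-dimensional subspace with $\mu(\mathcal S)=1$.*

*(a) Every scheme in the class that reads at most $Jm_*/100$ tubes has mean square error at least $c_0/J$ on some bounded signal, where $c_0=10^{-8}$.*

*(b) No scheme in the class that reads at most $m_*$ tubes solves (1).*

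*Proof of Theorem 1.* Run $\lceil3/\varepsilon^2\rceil$ independent trials in parallel and average them. Lemma 1 gives the upper bound.

For the lower bound, take
$$J=\lfloor c_0/(2\varepsilon^2)\rfloor,\qquad n=\lfloor\varepsilon^2n_3\rfloor. \tag{2}$$
For small $\varepsilon$ we have $J\ge1$, $Jn\le(n_3-1)/2$ and $c_0/J>\varepsilon^2$. Since $n\ge2r^2$, Lemmas 2 and 3(a) give $m_{\rm ad}\ge cJ\sqrt r$, as required. ∎

### C. Main Theorem with Non-adaptive Tubal-sampling

Recall that $\Gamma(n)=1+(\log n)/\sqrt r$.

**Theorem 2.** *For all $r,n_3$ and $0<\varepsilon\le1$,*
$$m_{\rm na}(r,n_3,\varepsilon)\le C\Big(\frac{\sqrt r\,n_3^{1/3}}{\varepsilon^{4/3}}+\frac1{\varepsilon^2}\Big).$$
*If $\varepsilon\le c$ and $\varepsilon^2n_3\ge r$, then*
$$m_{\rm na}(r,n_3,\varepsilon)\ge c\,\frac{\sqrt r}{\varepsilon^{4/3}}\Big(\frac{n_3}{\Gamma(n_3)}\Big)^{1/3},$$
*even when only subspaces with $\mu(\mathcal S)=1$ are considered.*

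Two further lemmas replace Lemmas 1 and 2.

**Lemma 4.** *For every bounded signal, the non-adaptive estimator is unbiased and has variance at most $9/m_0+116\sqrt{rn_3h}/m_0^{3/2}$.*

**Lemma 5.** *For every $n\ge r$, some $(r,n)$-instance is $c\sqrt r\,(n/\Gamma(n))^{1/3}$-hard for non-adaptive schemes.*

*Proof of Theorem 2.* Take $m_0=\lceil C\varepsilon^{-2}+C(rn_3h)^{1/3}\varepsilon^{-4/3}\rceil$ in Lemma 4. Since $h\le2\sqrt r$, the upper bound follows. With $J$ and $n$ as in (2), Lemmas 5 and 3(a) give $m_{\rm na}\ge cJ\sqrt r\,(n/\Gamma(n))^{1/3}$. The lower bound follows from $\Gamma(n)\le\Gamma(n_3)$. ∎

### D. Main Results with DFT and DCT

The theorems cover the DFT and the orthonormal discrete cosine transform (DCT). They do not cover the non-orthogonal variant of the DCT that also appears in [5]. Dividing the two rates gives the worst-case gain from adaptivity.

**Corollary 1.** *If $\varepsilon\le c$, $r\ge\log^2n_3$ and $\varepsilon^2n_3\ge2r^2$, then*
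$$\frac{m_{\rm na}(r,n_3,\varepsilon)}{m_{\rm ad}(r,n_3,\varepsilon)}=\Theta\big((\varepsilon^2n_3)^{1/3}\big).$$

## IV. Matched Subspace Detection

We now apply the estimators to (1), first without noise and then with noise.

### A. Detection with Noiseless Data

Let $\mathcal T^\flat$ be obtained by replacing every tube of norm above $20$ with zero and then dividing by $20$. This signal is bounded, and each of its tubes is computed from one tube of $\mathcal T$. If $\mathcal T$ is spread, the deleted energy per tube is at most $16/20^2$. The deletion therefore changes the seminorm $\sqrt R$ by at most $1/5$, and
$$400R(\mathcal T^\flat)\le0.04\ \text{ under }\mathcal H_0,\qquad 400R(\mathcal T^\flat)\ge0.25\ \text{ under }\mathcal H_1. \tag{3}$$
Hence an estimate of $R(\mathcal T^\flat)$ with error at most $\delta_0=1/4000$ decides (1).

**Theorem 3.** *For every $r$-dimensional subspace, problem (1) can be solved with $C\sqrt r$ tubes in three rounds, or with $C\sqrt r\,n_3^{1/3}$ non-adaptive tubes. Conversely, on suitable subspaces with $\mu(\mathcal S)=1$:*

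- *adaptive schemes need $c\sqrt r$ tubes if $n_3>4r^2$;*
- *non-adaptive schemes need $c\sqrt r\,(n_3/\Gamma(n_3))^{1/3}$ tubes if $n_3>2r$.*

*Proof.* Apply Theorem 1 or 2 to $\mathcal T^\flat$ with $\varepsilon=\delta_0/2$. By (3) and Chebyshev's inequality, the error probability is at most $1/4$. The lower bounds follow from Lemmas 2, 5 and 3(b), with $J=1$ and $n=\lfloor(n_3-1)/2\rfloor$. ∎

In particular, for fixed $r$ and large $n_3$, the sample size $O(r\mu\log(rn_3))$ stated in [5] is insufficient for every non-adaptive detector. Some additional condition, such as $\gamma<1$, is essential there.

The noiseless detector of [5] never raises a false alarm. If we insist on that property, the dependence on $r$ becomes linear, but adaptivity still removes $n_3$ and $\mu$.

**Theorem 4.** *For every $r$-dimensional $\mathcal S$, a three-round test reads at most $r+2$ tubes, never rejects a member of $\mathcal S$, and rejects every bounded $\mathcal T$ with probability at least $R(\mathcal T)/2$. For every $n_1>r$ there is a subspace on which a test with at most $r$ tubes and no false alarms on $\mathcal S$ cannot reject any signal.*

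*Proof.* Select $(j_1,k)$ as in round 1 of the estimator, scaling the first tube to norm one if its norm is larger. Read a fixed set of $r$ rows on which the range of $P_k$ restricts bijectively. Let $u$ be the vector in that range that agrees with $t_k$ there. Reject if $u(j_1)\ne t_k(j_1)$. Otherwise draw $l$ with probability $|u(l)|^2/\|u\|^2$, and reject if $u(l)\ne t_k(l)$. Members of $\mathcal S$ always pass.

Let $z$ equal $t_k$ where $t_k$ and $u$ agree, and vanish elsewhere. Put $\alpha=\|z\|^2/\|t_k\|^2$ and $\beta=\|z\|^2/\|u\|^2$, with $\beta=0$ if $u=0$. Given $k$, the rejection probability is $1-\alpha\beta$. We have $\|t_k-z\|^2=(1-\alpha)\|t_k\|^2$, and the squared distance from $z$ to the span of $u$ is $\alpha(1-\beta)\|t_k\|^2$. Therefore
$$\|t_k-P_kt_k\|^2\le2(1-\alpha\beta)\|t_k\|^2.$$
Slice $k$ is selected with probability $\|t_k\|^2/n_1$, which proves the first claim.

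For the second, let every $P_k$ project onto the columns of one real $n_1\times r$ Vandermonde matrix with distinct nodes. Any $r$ tubes then extend to a member of $\mathcal S$. If some signal is rejected with positive probability, it is rejected with positive probability on one particular set of rows. The extension from those rows causes a false alarm. ∎

### B. Detection with Noisy Data

Suppose that we read tubes of $\mathcal W=\mathcal T+\mathcal N$, where $\mathcal N$ has independent $N(0,\sigma^2)$ entries and $\sigma$ is known.

**Corollary 2.** *If $n_3\sigma^2\le1$ and $n_1n_3\ge C$, all bounds in Theorem 3 remain valid with noisy tubes.*

*Proof.* The lower bounds persist because a scheme can add the noise itself. The row replication in the proof of Lemma 3 makes $n_1$ as large as needed.

For a spread signal $R(\mathcal T)\le4$, so the moments of a noncentral chi-square variable give
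$$\mathbb ER(\mathcal W)=R(\mathcal T)+(1-r/n_1)n_3\sigma^2,\qquad \operatorname{Var}R(\mathcal W)\le\frac{18}{n_1n_3}.$$
Also, $\mathbb E\,n_1^{-1}\sum_i\|\mathcal W(i)\|^4\le8(16+3)$. Thus, with probability at least $0.9$, $R(\mathcal W)$ is within $0.05$ of its mean and this fourth-moment average is at most an absolute constant. On this event, deleting the tubes of norm above a large constant $B$ changes $R(\mathcal W)$ by at most $0.05$.

Divide the remaining signal by $B$, apply either estimator with $\varepsilon=0.01/B^2$, and multiply the result by $B^2$. Subtracting $(1-r/n_1)n_3\sigma^2$ gives $R(\mathcal T)$ within $0.2$ with probability at least $0.89$. This decides (1). ∎

## V. Conclusion

We have shown that $O(\sqrt r/\varepsilon^2)$ tubes, read in three rounds, estimate the residual energy of a bounded signal outside any $r$-dimensional tensor subspace under the DFT or a real orthogonal transform. For small $\varepsilon$ and $\varepsilon^2n_3\ge2r^2$, this order is optimal for any number of rounds. In the same range, non-adaptive sampling costs an additional factor $(\varepsilon^2n_3)^{1/3}$, up to $\Gamma(n_3)^{1/3}$. We have not determined the cost with exactly two rounds, or the sharp rates for shorter tubes.

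## Appendix: Proof of Lemmas

Two observations are used in Lemmas 2 and 5. First, to prove hardness it suffices to show that, for each deterministic scheme, the transcripts under $\mathbb D_0$ and $\mathbb D_1$ are within total variation distance $1/5$. Secondly, the instance with two rows, the projection onto $(1,1)$, and the signals $(1,\pm1)$ is $\frac12$-hard, since no tube may then be read. It covers bounded $r$ in Lemma 2 and bounded $n$ in Lemma 5, so we may assume that these parameters are large.

### Proof of Lemma 1

Slice $k$ is selected with probability $\|t_k\|^2/n_1$. Given $k$, the row $j_1$ has distribution $|t_k(\cdot)|^2/\|t_k\|^2$. Condition on $k$ and drop this index. Rescaling $t$ does not change the conditional law of $Y$, so assume $\|t\|=1$, and put $\rho=\|Pt\|^2$. It suffices to prove
$$\mathbb EY=\rho,\qquad\mathbb E|Y|^2\le\rho+2, \tag{4}$$
because then $\mathbb E[Z\mid k]=1-\rho$ and $\mathbb E[Z^2\mid k]\le3-\rho$.

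Write $\omega(j)=|t(j)|^2/\pi(j)$ and $x_a=t(j_a)Pe_{j_a}/\pi(j_a)$. Let $\mathbb E_\pi$ denote expectation when all of $j_1,\dots,j_h$ are independent with law $\pi$. The actual law has density $\omega(j_1)$ with respect to this one. Hence every symmetric function $\Psi$ of the indices satisfies
$$\mathbb E\Psi=\frac1h\,\mathbb E_\pi\big[w\Psi\,\mathbf 1_{w>0}\big]. \tag{5}$$
Taking $\Psi=v$ gives $\mathbb Ev=\mathbb E_\pi x_1=Pt$. The third round satisfies
$$\mathbb E[Y\mid v]=v^Ht,\qquad\mathbb E\big[|Y|^2\mid v\big]\le|v^Ht|^2+\|v\|^2/h. \tag{6}$$
In particular, $\mathbb EY=\rho$. By the Cauchy–Schwarz inequality,
$$|v^Ht|^2\le\frac1w\sum_a\frac{|(Pt)(j_a)|^2}{\pi(j_a)},$$
so (5) gives $\mathbb E|v^Ht|^2\le\rho$.

It remains to bound
$$\mathbb E\|v\|^2=\frac1h\sum_{a,a'}\mathbb E_\pi\Big[\frac{x_a^Hx_{a'}}{w}\mathbf 1_{w>0}\Big].$$
Since $\|x_a\|^2=\omega(j_a)P(j_a,j_a)/\pi(j_a)\le(r+1)\omega(j_a)$, the diagonal terms contribute at most $(r+1)/h$.

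For the other terms, put $\phi(s)=\sum_j\pi(j)e^{-s\omega(j)}$. Since $P$ is a contraction,
$$\big\|\mathbb E_\pi[x_1e^{-s\omega(j_1)}]\big\|^2\le\sum_j|t(j)|^2e^{-2s\omega(j)}\le-\phi'(s).$$
We have $1/w=\int_0^\infty e^{-sw}ds$ when $w>0$, and $x_1=0$ when $w=0$. By independence,
$$\mathbb E_\pi\Big[\frac{x_1^Hx_2}{w}\mathbf 1_{w>0}\Big]=\int_0^\infty\big\|\mathbb E_\pi[x_1e^{-s\omega(j_1)}]\big\|^2\phi(s)^{h-2}ds\le\int_0^\infty-\phi'(s)\phi(s)^{h-2}ds\le\frac1{h-1}.$$
There are $h(h-1)$ such terms. Thus $\mathbb E\|v\|^2\le1+(r+1)/h\le1+h$, and (6) gives (4). ∎

### Proof of Lemma 2

*The projections.* Let $q$ be the largest power of two with $q^2\le r$. The rows are the $q^4$ points of the affine plane of order $q^2$, and we call the lines of this plane *blocks*. Each block has $q^2$ rows, each row lies in $q^2+1$ blocks, and two distinct rows lie in exactly one common block. We use one slice for each of the $q^4+q^2\le2r^2$ blocks.

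Identify each block with $\mathbb F_q^2$ by any bijection. A *strand* of slope $s\in\mathbb F_q$ is a subset $\{(x,sx+y):x\in\mathbb F_q\}$ of a block, where $y\in\mathbb F_q$. Let $V_{k,s}$ be the space of real vectors that are supported on block $k$, are constant on each of its strands of slope $s$, and sum to zero. It has dimension $q-1$. Within a block, strands of different slopes meet exactly once, so these spaces are mutually orthogonal.

Split $\mathbb F_q$ into halves $\Delta_0,\Delta_1$. Let $P_k$ project onto the span of the indicator of block $k$ and the spaces $V_{k,s}$ with $s\in\Delta_0$. Its rank is $1+q(q-1)/2\le r$. Its diagonal is the same constant on each row of its block, so $\sum_kP_k(i,i)$ does not depend on $i$.

*The signals.* Under $\mathbb D_b$, call a strand *admissible* if its slope is in $\Delta_b$. Give each admissible strand $\ell$ an independent Poisson count $\xi_\ell$ of mean $p=2/(q(q^2+1))$. Set $t_k=\sum_\ell\xi_\ell\mathbf 1_\ell$, summing over the admissible strands of block $k$.

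The norm of tube $i$ is at most $\nu_i=\sum_kt_k(i)$. This variable is Poisson with mean one, so $\mathbb E\nu_i^4=15$. For $i\ne j$, the sums $\nu_i,\nu_j$ share at most one count, whose mean $p$ tends to zero. Thus $\operatorname{Cov}(\nu_i^4,\nu_j^4)\to0$ uniformly as $q\to\infty$. By Chebyshev's inequality, the signal is spread with probability tending to one.

Under $\mathbb D_0$ the residual is zero. Under $\mathbb D_1$, each pair $(k,s)$ whose strands have total count exactly one contributes $q-1$ to $n_1R$, and different pairs contribute orthogonally. The number of such pairs is binomial with mean
$$(q^4+q^2)\,\frac q2\cdot pq\,e^{-pq}=q^3e^{-pq}=(1-o(1))q^3.$$
Hence $R\ge1/2$ with probability tending to one. We have an $(r,2r^2)$-instance.

*Hardness.* Fix a deterministic adaptive scheme. We may assume that it reads exactly $m=\lfloor q/100\rfloor$ distinct rows $i_1,\dots,i_m$.

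Consider an *ideal experiment*. At step $a$, every admissible strand through $i_a$ receives a fresh Poisson count of mean $p$, and the scheme is told the total in each block. For the blocks through $i_a$, these totals are independent Poisson variables of mean $1/(q^2+1)$. The law of the ideal transcript therefore does not depend on $b$. Call each unit of a count a *mark*. By Poisson splitting, given the whole transcript, the slopes of the marks are independent and uniform in $\Delta_b$.

To couple this with the real experiment, let $\xi_\ell$ be the first count drawn for $\ell$, or a fresh count if none is drawn. The counts newly assigned at each step are independent of the past, so the resulting signal has law $\mathbb D_b$. The two transcripts agree unless a marked strand contains two queried rows. Call that event a *collision*.

For each row $y$, define
$$W(y)=\sum_{a:\,i_a\ne y}\big(\text{number of marks made at step }a\text{ in the block through }i_a\text{ and }y\big).$$
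This is a function of the ideal transcript. For each mark counted here, at most one of the $q/2$ slopes sends its strand through $y$. Hence
$$\mathbb P[\text{collision}\mid\text{transcript}]\le\frac2q\sum_{a=1}^mW(i_a)\le\frac{2m}q\max_yW(y).$$
For fixed $y$, each summand of $W(y)$ is Poisson with mean $1/(q^2+1)$ given the past. So $W(y)$ is stochastically dominated by a Poisson variable of mean $m/q^2$. A union bound over the rows gives
$$\mathbb P\big[\max_yW(y)\ge4\big]\le q^4\,\frac{(m/q^2)^4}{24}=\frac{(m/q)^4}{24}.$$
The collision probability is thus at most $6m/q+(m/q)^4/24<1/10$. Both real transcripts are within $1/10$ of the same ideal law. The instance is $(q/100)$-hard, and $q>\sqrt r/2$. ∎

### Proof of Lemma 3

*Realizing an instance by tensors.* Consider projections and slices as in an instance, with at most $(n_3-1)/2$ slices. Give every unused slice $P_k=0$ and $t_k=0$. Choose any power of two $M>r$, and let $u_0,\dots,u_{M-1}$ be an orthonormal Hadamard basis of $\mathbb R^M$ with $u_0$ constant. Replicate each row $M$ times, replacing $t_k$ by $t_k\otimes\mathbf 1$ and $P_k$ by
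$$P_k\otimes u_0u_0^H+\frac{\mathbf 1\mathbf 1^H}{n_1}\otimes\sum_{a=1}^{r-\operatorname{rank}P_k}u_au_a^H .$$
These projections have rank exactly $r$, and their sum has constant diagonal, so $\mu=1$.

For real $F$, the inverse transform now gives a real subspace and a real signal. For the DFT, first place each used projection at both frequencies $k$ and $-k$, and place its slice divided by $\sqrt2$ at both. In either case, $R$ and the distribution of tube norms are unchanged. Reading a new tube is simulated by reading one original tube. It therefore suffices to prove the bounds in the slice description.

*Part (b).* A scheme solving (1) guesses $b$ with error at most $1/3+0.02<2/5$. So it must be allowed more than $m_*$ tubes.

*Part (a).* Take $J$ copies of the instance on disjoint rows and disjoint slices. Independently in copy $j$, draw a uniform bit $b_j$, draw a signal from $\mathbb D_{b_j}$, and apply the operation $\flat$ of Section IV-A. The combined signal is bounded. Its residual is $J^{-1}\sum_jR_j$, where $R_j$ is the residual of copy $j$ after this operation.

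It suffices to bound the average error of a deterministic scheme under this distribution. Each query is determined by earlier answers, and each answer concerns one copy. The copies therefore remain independent given the transcript. The average square error is thus at least
$$\frac1{J^2}\sum_j\Phi_j,\qquad\Phi_j=\mathbb E\operatorname{Var}(R_j\mid\text{transcript}).$$

If the scheme reads at most $Jm_*/100$ tubes, at least $J/2$ copies receive at most $m_*/50$ reads in expectation. Fix such a copy $j$, and build a test for the original instance as follows. Put the input in copy $j$, simulate the other copies, and abort if more than $m_*$ input tubes are requested. Otherwise decide from $\mathbb E[R_j\mid\text{transcript}]$ using (3). This test is non-adaptive whenever the scheme is.

The test aborts with probability at most $0.02$, and the promise behind (3) fails with probability at most $0.02$. By Chebyshev's inequality, its error is at most $0.04+\Phi_j/\delta_0^2$. Hardness forces $\Phi_j\ge0.36\,\delta_0^2$. The average square error is at least $0.18\,\delta_0^2/J>c_0/J$. ∎

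### Proof of Lemma 4

A two-sample estimate has mean $\sum_{i,j}G(i,j)$. Two of its terms are independent unless they share a sampled index, so
$$\operatorname{Var}\widehat G\le\frac{|B|}p\Big(\sum_i\Big|\sum_jG(i,j)\Big|^2+\sum_j\Big|\sum_iG(i,j)\Big|^2\Big)+\frac{|B|^2}{p^2}\sum_{i,j}|G(i,j)|^2. \tag{7}$$
Grouping pairs of rows by their lower level gives $t_k^HP_kt_k=\sum_{s\ge0}\operatorname{Re}(x_{k,s}^HP_ky_{k,s})$. Hence $\widehat R$ is unbiased. Also $\operatorname{Var}E_0\le1/m_0$.

For $G_0$, apply the Cauchy–Schwarz inequality in $k$, using $\sum_k|x_{k,0}(i)|^2\le1$ and $\sum_k|y_{k,0}(j)|^2\le4$. The three sums in (7) are at most
$$\sum_k\|P_ky_{k,0}\|^2\le4n_1,\qquad4\sum_k\|P_kx_{k,0}\|^2\le4n_1,\qquad4\sum_{k,i}|x_{k,0}(i)|^2P_k(i,i)\le4\tau n_1.$$
Therefore $\operatorname{Var}E_1\le8/m_0+4\tau n_1/m_0^2$.

Now let $s\ge1$ and $B=B_{k,s}$. Since $\operatorname{tr}P_k=r$, we have $|B|\le4r/(4^s\tau)$. The entries of $x_{k,s}$ and $y_{k,s}$ have moduli at most $1$ and $2$, respectively. Thus $|\mathbb E\widehat G_{k,s}|^2\le4|B|\|t_k\|^2$, and the three sums in (7) are at most $4\|t_k\|^2$, $4\|t_k\|^2$ and $4^{s+1}\tau\|t_k\|^2$. It follows that
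$$\mathbb E|\widehat G_{k,s}|^2\le|B|\,\|t_k\|^2\Big(4+\frac8h+\frac{16r}{h^2}\Big)\le\frac{112\,r}{4^s\tau}\|t_k\|^2.$$
One term of the average $E_2$ consequently has second moment
$$\frac{n_3}{n_1^2}\sum_k\sum_{s\ge1}2^s\,\mathbb E|\widehat G_{k,s}|^2\le\frac{112\,rn_3}{\tau n_1}.$$
Adding the three variances gives
$$\operatorname{Var}\widehat R\le\frac9{m_0}+\frac{4\tau n_1}{m_0^2}+\frac{112\,rn_3h}{\tau n_1m_0}.$$
Substituting $\tau n_1=\sqrt{rn_3hm_0}$ completes the proof. ∎

### Proof of Lemma 5

Let $g$ be the power of two with $r/2<g\le r$, and put
$$u=\kappa\,(n/\Gamma(n))^{1/3},\quad m=\lfloor u\sqrt g\rfloor,\quad N=\lceil C_1u^2\rceil,\quad D=\lceil10^6u\,\Gamma(n)\rceil,\quad n_1=2gN.$$
The absolute constant $C_1\ge1$ is fixed below. We then choose the constant $\kappa>0$ so that $ND\le n$ for all large $n$. For such $n$, we also have $u\ge n^{1/4}\ge e^3$ and $n_1\le n^3$.

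*Step 1: a family of partitions.* We construct $D$ partitions of $[n_1]$, each into $N$ blocks of size $2g$. For a row set $\Omega$, let $X_d(\Omega)$ count the unordered pairs in $\Omega$ that share a block of partition $d$. We require
$$\#\{d:X_d(\Omega)>g/200\}\le D/10\quad\text{for every }\Omega\text{ of size }m. \tag{8}$$

Choose the partitions independently and uniformly, with labelled blocks, and fix $\Omega$. Let $L$ be the number of its rows in one block, and set $\lambda=u\sqrt g/N\ge m/N$. Any $j$ given rows all lie in that block with probability at most $N^{-j}$. Hence $\mathbb P[L=j]\le\lambda^j/j!$ and $\mathbb E\binom L2\le\lambda^2/2$. Define
$$f(j)=\min\Big\{\binom j2,g\Big\},\qquad U=\frac{\sqrt g}\lambda\ge u,\qquad\theta=\min\Big\{1,\frac{\log U}{9\sqrt g}\Big\}.$$
We claim that, for an absolute constant $C_0\ge1$ independent of $C_1$,
$$\mathbb Ee^{\theta f(L)}\le e^{C_0\theta\lambda^2}. \tag{9}$$

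Let $f_0=f(L)\mathbf 1_{L\le2+e^3\lambda}$. If $\lambda\ge1$, then $f_0\le C\lambda^2$. If $\lambda<1$, then $\theta f_0\le C$, and so $e^{\theta f_0}\le1+C\theta\binom L2$. In both cases $\mathbb Ee^{\theta f_0}\le e^{C\theta\lambda^2}$.

The remaining values are $L=a+2$, where $a\ge1$ and $x=a/\lambda>e^3$. For them, $f(a+2)\le3a\min\{a,\sqrt g\}$. Since $(\log x)/x$ decreases for $x\ge e$,
$$\theta f(a+2)\le\frac a3\min\{x/U,1\}\log U\le\frac a3\log x.$$
Using $e^z-1\le ze^z$ and $\lambda^a/a!\le(e/x)^a$, we obtain
$$\mathbb E\big[e^{\theta f(L)}-e^{\theta f_0}\big]\le\frac{\theta\lambda^2}2\sum_{a>e^3\lambda}\frac{\lambda^a}{a!}\,x^{a/3}\le\frac{\theta\lambda^2}2\sum_{a\ge1}e^{-a}\le\theta\lambda^2.$$
This proves (9).

The block counts of one partition are multivariate hypergeometric, and hence negatively associated [17]. In particular, the expectation of a product of nonnegative nondecreasing functions of separate counts is at most the product of their expectations. Let $\Sigma$ be the sum of $f$ over the counts of all $ND$ blocks. With $C_1=4000C_0$, inequality (9) gives
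$$\mathbb Ee^{\theta\Sigma}\le e^{C_0\theta DN\lambda^2}\le e^{\theta Dg/4000}.$$
If $\Omega$ violates (8), then $\Sigma\ge Dg/2000$. This has probability at most $e^{-\theta Dg/4000}$.

There are at most $n_1^m\le e^{3u\sqrt g\log n}$ choices of $\Omega$. Since $U\ge n^{1/4}$, we have $\log n\le36\,\Gamma(n)\,\theta\sqrt g$. Our choice of $D$ therefore gives $\theta Dg/4000>3u\sqrt g\log n$. By the union bound, partitions satisfying (8) exist.

*Step 2: the instance.* Let $H$ be an orthogonal Hadamard matrix of order $g$, with entries $\pm g^{-1/2}$, and set
$$K=\begin{pmatrix}0&H\\H^{H}&0\end{pmatrix},\qquad K^2=I.$$
Use one slice for each of the $ND$ blocks. Its projection is $(I+K)/2$ on that block and zero elsewhere. Each projection has rank $g$, and $\sum_kP_k(i,i)=D/2$ for every row.

Under $\mathbb D_b$, choose $d\in[D]$ uniformly. On each block of partition $d$, let the corresponding slice be an independent centered Gaussian vector with covariance $I+(-1)^bK$. All other entries are zero. Each tube then has a single nonzero coordinate, which is standard normal.

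Under $\mathbb D_0$ we have $R=0$. Under $\mathbb D_1$, every slice is annihilated by its projection, so $R$ is the average squared tube norm. The averages of the second and fourth powers of the tube norms have means $1$ and $3$. Their variances are $O(1/N)$, by independence across blocks. For large $n$, we therefore have an $(r,n)$-instance.

*Step 3: hardness.* Fix a set $\Omega$ of $m$ rows, and reveal $d$ to the scheme. The observed nonzero coordinates have law $N(0,I+(-1)^bA)$, where $A$ is symmetric and $\|A\|_F^2\le2X_d(\Omega)/g$. By (8), we have $\|A\|_F\le1/10$ with probability at least $9/10$ over $d$.

In that case, let $a_j$ be the eigenvalues of $(-1)^bA$. The Kullback–Leibler divergence of the observed law from $N(0,I)$ is
$$\frac12\sum_j\big(a_j-\log(1+a_j)\big)\le\frac12\|A\|_F^2.$$
By Pinsker's inequality, each of the two laws is within $1/20$ of $N(0,I)$ in total variation. Including the exceptional values of $d$, the transcripts are within $1/10+1/10=1/5$. The instance is $u\sqrt g$-hard for non-adaptive schemes, which proves the lemma. ∎
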